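# Inelastic Impact of a Vibrating String via a Dissipative Proximal Method: Existence and a Criterion for Uniqueness

Claude

*Autonomous unpublished manuscript*

We apply the dissipative proximal method of Maingé and Moudafi to an undamped string moving above a rigid obstacle $\psi\in H^2$, with its ends fixed strictly above the obstacle. When the Hessian damping tends to zero and the time step does not exceed it, every limit of the method obeys the perfectly inelastic impact law. This holds for all compatible data of finite energy and all square integrable forces. We then study uniqueness under this law. Without external force, it holds for convex and for concave obstacles, and in the concave case the motion is given locally by an explicit formula. For a $C^4$ obstacle with $\psi'''\psi''''\neq0$ wherever $\psi''=0$, again without force, uniqueness holds for all data if and only if $\psi''''>0$ at every interior inflection point.

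*Keywords:* Proximal methods; Hessian-driven damping; hyperbolic obstacle problem; inelastic shocks

*2020 Mathematics Subject Classification:* Primary 35L85, 74M20; Secondary 47H05, 65M12

## 1. Introduction and preliminaries

In what follows $\Omega=(0,\ell)$, $Q=(0,T)\times\Omega$, and $\mathcal H=L^2(\Omega)$ has norm $\|\cdot\|$. A string with fixed ends, driven by a force $g\in L^2(Q)$, moves above an obstacle $\psi\in H^2(\Omega)$. With $f=g+\psi''$, the gap $u$ between string and obstacle and the reaction $\mu$ satisfy

$$(\mathcal P)\qquad u_{tt}-u_{xx}=f+\mu,\quad u\ge0,\quad \mu\ge0,\quad \operatorname{supp}\mu\subset\{u=0\}.$$

Data $(u^0,p^0)\in H^1(\Omega)\times\mathcal H$ are *admissible* if $u^0\ge0$, $u^0>0$ at both ends, and $p^0\ge0$ a.e. on $\{u^0=0\}$. A *weak solution* is a function $u\in L^\infty(0,T;H^1)\cap W^{1,\infty}(0,T;\mathcal H)\subset C(\overline Q)$ that satisfies $(\mathcal P)$ with a Radon measure $\mu$ on $Q$, equals $u^0$ at $t=0$ and at the ends, and has $(u(t)-u^0)/t\rightharpoonup p^0$ as $t\downarrow0$. Such solutions are not unique, since $(\mathcal P)$ says nothing about rebounds.

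Let $\phi(u)=\frac12\|u_x\|^2$ if $u\in u^0+H^1_0$ and $u\ge0$, and $\phi(u)=+\infty$ otherwise. We approach $(\mathcal P)$ by letting $\beta\downarrow0$ in

$$\left[\begin{array}{l}u'+\beta\,\partial\phi(u)\ni p+\beta f,\\ \beta p'=u'-p,\\ u(0)=u^0,\quad p(0)=p^0.\end{array}\right.\tag{1}$$

This is the first order form of Hessian-driven damping found in [1], with a load and without viscous friction. Maingé and Moudafi [15] discretized that system and pointed to wave equations and shocks as applications. Its relation to inelastic shocks at fixed $\beta$ was developed in [5].

The classical theory of $(\mathcal P)$ mostly concerns elastic impact. After Amerio and Prouse [3], Schatzman [18] proved existence and uniqueness of energy conserving solutions under a sign condition on $\psi''$. An explicit formula for a flat obstacle was proposed in [7] and reexamined in [12]. Inelastic contact was treated by characteristics for piecewise regular motions [2, 10, 11], and existence is known for a viscoelastic string [17]. Maruo [16] and Kikuchi [13] constructed weak solutions without identifying an impact law. Bonafini, Novaga and Orlandi [8] conjectured from numerical evidence that the implicit variational scheme selects the solution losing the most energy at contact. For finitely many degrees of freedom, Ballard [6] proved that the impact problem is well posed for analytic data, whereas uniqueness can fail for $C^\infty$ forces, even with inelastic impacts.

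Given a step $h>0$, put $\gamma=h/\beta$ and let $f^n$ be the mean of $f$ over $((n-1)h,nh)$, with $f=0$ after time $T$. We consider the scheme

$$\left[\begin{array}{l}\text{Step 1: }\ u^n=(I+\beta h\,\partial\phi)^{-1}(u^{n-1}+hp^{n-1}+\beta hf^n).\\ \text{Step 2: }\ p^n=(1-\gamma)p^{n-1}+\gamma v^n,\quad v^n=(u^n-u^{n-1})/h.\end{array}\right.\tag{2}$$

Apart from the load, this is the method of [15] with $y_n=u^n-\beta p^n$ and, in the notation of that paper, $\alpha=-\gamma$, $\mu=0$, $\theta_n=1$, $\lambda_n=\beta h$. For $\gamma=1$ it is the scheme of [8, 13].

Our aim is to find the impact law that (1) and (2) select, and to decide when this law determines the motion. We first collect some elementary properties of a weak solution.

Put $\xi=t+x$, $\eta=t-x$, and write $[\xi,\eta]$ for the point with these coordinates. The contact set $\{u=0\}$ stays away from the ends, and testing $(\mathcal P)$ with a function of $x$ shows that $\mu$ is finite. If a characteristic rectangle $R$ has bottom corner $z$, top corner $z'$ and side corners $z_l,z_r$, then

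$$u(z)+u(z')-u(z_l)-u(z_r)=\frac12\Big(\int_Rf+\mu(R)\Big).\tag{3}$$

Indeed, this holds for almost all $R$. Continuity of $u$ then shows that $\mu$ charges no characteristic line and that (3) always holds.

Let $w$ be the *free motion*, that is, the solution of $w_{tt}-w_{xx}=f$ with the same data and no constraint. If the backward characteristic triangle $\Delta(z)$ has its base in $\overline\Omega$, d'Alembert's formula gives

$$u(z)=w(z)+M(z),\qquad M(z)=\tfrac12\mu(\Delta(z)).\tag{4}$$

The Riemann invariants $a=u_t+u_x=2u_\xi$ and $b=u_t-u_x=2u_\eta$ satisfy $a_t-a_x=b_t+b_x=f+\mu$. By slicing [4, Section 3.11], for a.e. $\xi$ the function $a^\xi(t)=a(t,\xi-t)$ has bounded variation, and

$$da^\xi=f^\xi\,dt+\mu^\xi,\qquad \mu=\int\mu^\xi\,d\xi.\tag{5}$$

Here $f^\xi(t)=f(t,\xi-t)$, and $\mu^\xi\ge0$ is carried by the contact times of the line. The same holds for $b^\eta(t)=b(t,t-\eta)$.

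**Definition 1.1.** A weak solution is *inelastic* if, for a.e. $\xi$, one has $a^\xi(t+)=0$ at every contact time $t\in(0,T)$ of that line, and likewise for $b^\eta$.

Thus the string has no velocity just after contact.

We show that, for $h\le\beta\to0$, all limits of (2) are inelastic (Theorem 2.4), as are those of (1). This gives existence for arbitrary admissible data. It also proves the conjecture of [8] for the string with an $H^2$ obstacle, in the local sense explained after Lemma 2.1. The proof factors the damped wave operator by means of a nonlocal time derivative that has a maximum principle.

We then prove uniqueness when $f$ has one sign, with a local explicit formula when $f\le0$. For $g=0$ and a generic $C^4$ obstacle, uniqueness is decided by the sign of $\psi''''$ at the inflection points (Theorem 3.5). In particular, it fails for some polynomial obstacles and Lipschitz motions.

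## 2. Convergence to Inelastic Solutions

The first lemma applies to every weak solution.

**Lemma 2.1.** *For a.e. $\xi$ we have $a^\xi(t-)\le0\le a^\xi(t+)$ at every point of the line where $u$ has a local minimum in $Q$, hence at every contact point. The same is true for $b$, and for $w$ in place of $u$.*

*Proof.* Choose a countable dense set $E$ of values of $\eta$ for which $u[\cdot,\eta]$ is absolutely continuous, with derivative given a.e. by the value of $a^\xi/2$ at $[\xi,\eta]$. For a.e. $\xi$ this identity holds for all $\eta\in E$, and $\xi$ is a Lebesgue point of all the functions $\int_\eta^{\eta'}|f|[\cdot,\sigma]\,d\sigma$ with $\eta,\eta'\in E$.

Fix such a $\xi$ and let $[\xi,\eta_0]$ be a local minimum. Put $\delta_s(\eta)=(u[\xi+s,\eta]-u[\xi,\eta])/s$, so that $s\delta_s(\eta_0)\ge0$ for small $s$. Take $\eta<\eta_0<\eta'$ close to $\eta_0$, with $\eta,\eta'\in E$. By (3), both $\delta_s(\eta')-\delta_s(\eta_0)$ and $\delta_s(\eta_0)-\delta_s(\eta)$ are at least

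$$-\frac14\int_\eta^{\eta'}|f|[\xi,\sigma]\,d\sigma+o(1)\qquad(s\to0).$$

Let $s\downarrow0$ in the first inequality and $s\uparrow0$ in the second, then let $\eta,\eta'\to\eta_0$. The other cases are identical. □

The energy density is $(a^2+b^2)/4$. By Lemma 2.1, the nonatomic part of $\mu^\xi$ acts where $a^\xi=0$ and does no work. An atom changes the energy carried by the line by $(a^\xi(t+)^2-a^\xi(t-)^2)/4$. So the inelastic solutions are exactly those which, along almost every characteristic, lose at each contact the largest amount allowed by the incoming state.

We turn to the scheme. Let $0<h_k\le\beta_k\to0$. A subscript $k$ denotes the step function equal to the $n$-th term of a sequence on $((n-1)h_k,nh_k]$. With $r^n=(p^n-p^{n-1})/h$, (2) reads

$$f^n-r^n\in\partial\phi(u^n),\qquad v^n=p^{n-1}+\beta r^n=p^n+(\beta-h)r^n.\tag{6}$$

Solutions of the elliptic obstacle problem with right-hand side in $L^2$ belong to $H^2$ [9]. Thus, for $n\ge1$,

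$$u^n\in H^2,\qquad r^n=u^n_{xx}+f^n+\mu^n,\qquad 0\le\mu^n\in\mathcal H,\qquad \mu^nu^n=0.\tag{7}$$

**Lemma 2.2.** *Along a subsequence, $u_k$ converges uniformly to a weak solution $u$. In $L^2(Q)$ we have $v_k-p_k\to0$ and $(v_k,\partial_xu_k)\rightharpoonup(u_t,u_x)$. Moreover,*

$$\lim_{\tau\downarrow0}\limsup_k\frac1\tau\int_0^\tau\big(\|v_k\|^2+\|\partial_xu_k\|^2-\|u_t\|^2-\|u_x\|^2\big)dt=0.\tag{8}$$

*Proof.* Put $E^n=\frac12\|p^n\|^2+\phi(u^n)$. The subgradient inequality and (6) give

$$E^n-E^{n-1}+h(\beta-\tfrac h2)\|r^n\|^2\le h\langle f^n,v^n\rangle\le h\|f^n\|\|p^n\|+h\beta\|f^n\|^2+\tfrac{h\beta}4\|r^n\|^2.$$

Summation first bounds $E^n$, and then yields

$$E^n+\frac\beta4\sum_{j\le n}h\|r^j\|^2\le E^0+C\sqrt{nh}+C\beta.\tag{9}$$

Hence $v_k-p_k\to0$ in $L^2(Q)$. The affine interpolants of $(u^n)$ are bounded in $L^\infty(0,T;H^1)\cap H^1(0,T;\mathcal H)$, so they are equicontinuous on $\overline Q$. This gives the stated convergences and the regularity of $u$. In (7), $\mu_k$ converges in distributions to $\mu=u_{tt}-u_{xx}-f\ge0$. By uniform convergence, $\mu$ vanishes on $\{u>0\}$.

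Let $\bar p$ be a weak cluster point of $u_t(t)$ as $t\downarrow0$ outside a suitable null set. Sum (7) against test functions of $x$, first nonnegative ones and then ones supported in $\{u^0>0\}$. We obtain $\bar p\ge p^0$, with equality on $\{u^0>0\}$. Since $p^0\ge0$ elsewhere, $\|\bar p\|>\|p^0\|$ unless $\bar p=p^0$. But (9) and $u_x(t)\rightharpoonup u^0_x$ give $\|\bar p\|\le\|p^0\|$. Thus $\bar p=p^0$, and $u$ is a weak solution.

Finally, weak lower semicontinuity gives $\operatorname{ess\,liminf}_{t\downarrow0}(\|u_t\|^2+\|u_x\|^2)\ge2E^0$. Together with (9), this proves (8). □

The next construction is the main reason for requiring $\gamma\le1$. Define $(s_j)$ by

$$\sum_{j\ge0}s_j\zeta^j=\Big(\frac{\gamma}{1-(1-\gamma)\zeta}\Big)^{1/2}.$$

The binomial series shows that $(s_j)$ is nonnegative and nonincreasing. Also $\sum s_j=1$ and $h\sum js_j=(\beta-h)/2$. Hence the operator $(Se)^n=\sum_{j<n}s_je^{n-j}$ is a causal approximate identity as $\beta\to0$. Put

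$$(\Lambda e)^n=\frac1h\sum_{j<n}s_j\,(e^{n-j}-e^{n-j-1}),\qquad(\Lambda e)^0=0.$$

Summation by parts gives

$$(\Lambda e)^n=\sum_{m<n}\omega_{n,m}(e^n-e^m)\quad\text{with }\omega_{n,m}\ge0.\tag{10}$$

**Lemma 2.3.** *Let $q=\Lambda u=Sv$, $a^n=q^n+u^n_x$ and $b^n=q^n-u^n_x$. For $n\ge1$,*

$$(\Lambda a)^n-a^n_x=(\Lambda b)^n+b^n_x=\tilde f^n+\mu^n,\qquad\tilde f^n=f^n+\beta^{-1}(1-\gamma)^{n-1}p^0,\tag{11}$$

*and $a^n\le0$, $b^n\le0$ on $\{u^n=0\}$.*

*Proof.* Step 2 gives

$$p^n=(S^2v)^n+(1-\gamma)^np^0.\tag{12}$$

Since $q^0=0$, the sequence $\Lambda q$ is the difference quotient of $Sq=S^2v$. Thus $(\Lambda q)^n=r^n+\beta^{-1}(1-\gamma)^{n-1}p^0$. Now (11) follows from (7) and $\Lambda u_x=q_x$. At a zero of $u^n$ we have $u^n_x=0$, and $q^n\le0$ by (10). □

We can now identify the impact law. The argument combines the usual convexity inequality for nonlocal derivatives with a Young measure comparison of the kind used for scalar conservation laws.

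**Theorem 2.4.** *Let $f\in L^2(Q)$, let the data be admissible, and let $0<h_k\le\beta_k\to0$. Then:*

(*i*) *A subsequence of $(u_k)$ converges uniformly.*

(*ii*) *Every such limit $u$ is an inelastic solution of $(\mathcal P)$.*

(*iii*) *Along that subsequence, $(v_k,\partial_xu_k)\to(u_t,u_x)$ in $L^m(Q)$ for $1\le m<2$.*

*Proof.* Part (i) is in Lemma 2.2. The functions $a_k,b_k$ converge weakly to $a,b$ in $L^2(Q)$, and we may assume that they generate Young measures. Let $(\nu_z)$ be that of $(a_k)$, and put

$$P(z,c)=\int(\lambda-c)^+d\nu_z(\lambda),\qquad L=\partial_t-\partial_x.$$

*An entropy inequality.* Let $c$ be smooth on $\mathbb R^2$ and put $e^n=a^n-c(nh,\cdot)$. By (10), $\Lambda(e^+)\le\mathbf 1_{\{e>0\}}\Lambda e$. Therefore (11) gives

$$\Lambda(e^+)-(e^+)_x\le(\tilde f-\Lambda c+c_x)^++\mathbf 1_{\{e>0\}}\mu^n.$$

Suppose that $c>0$ on $U\cap\{u=0\}$, where $U\subset Q$ is open. On each compact subset of $U$ the last term vanishes for large $k$, by uniform convergence and Lemma 2.3. Away from $t=0$ we have $\tilde f_k\to f$ in $L^2$ and $\Lambda c\to c_t$ uniformly. Moreover, $\Lambda(e^+)$ is the difference quotient of $S(e^+-(e^0)^+)$, so it tends to $\partial_tP(\cdot,c)$ in distributions. Consequently,

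$$L\,P(\cdot,c)\le(f-Lc)^+\quad\text{in }U.\tag{13}$$

*Comparison with the limit.* For $U\Subset Q$ and small $s>0$, set

$$c_s(t,x)=\frac{u(t+s,x+s)-u(t,x)}s=\frac1s\int_0^sa(t+\sigma,x+\sigma)\,d\sigma.$$

This function is continuous, and it is nonnegative on $\{u=0\}$. Since $\mu\ge0$, we have $Lc_s\ge f_s$, where $f_s$ is the same average of $f$. Apply (13) to mollifications of $c_s$ plus small positive constants. As $P$ is $1$-Lipschitz in $c$, we get $LP(\cdot,c_s)\le|f-f_s|$. Letting $s\downarrow0$ gives

$$LD\le0\ \text{ in }Q,\qquad D(z)=P(z,a(z))=\frac12\int|\lambda-a(z)|\,d\nu_z(\lambda).$$

By symmetry, the corresponding defect $D'$ of $(b_k)$ satisfies $(\partial_t+\partial_x)D'\le0$.

*The ends.* For large $k$ there is no contact in a fixed strip along $x=0$. Extend $a_k$ by $a_k(t,-x)=-b_k(t,x)$. The extension is continuous across $x=0$ because $q^n(0)=0$. In the doubled strip it solves (11), with $\tilde f$ extended oddly and with no reaction. Hence (13) holds there for every smooth $c$. Taking mollifications of the extended $a$ as $c$, we find that $D$, extended by $D(t,-x)=D'(t,x)$, satisfies $LD\le0$ across $x=0$. The same applies at $x=\ell$.

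Thus $LD\le0$ on $(0,T)\times(\mathbb R/2\ell\mathbb Z)$, and $\int_\Omega(D+D')\,dx$ is nonincreasing in $t$. Since $\int_0^\tau\|q_k\|^2\le\int_0^\tau\|v_k\|^2$, (8) shows that its mean over $(0,\tau)$ tends to zero with $\tau$. Therefore $D=D'=0$.

It follows that $a_k\to a$ and $b_k\to b$ in $L^1$, hence in $L^m$ for $m<2$. So $\partial_xu_k$ and $q_k$ converge strongly. By (12) and Lemma 2.2, so do $p_k$ and $v_k$. This proves (iii).

*The impact law.* Take a constant $c\downarrow0$ in (13). We obtain $L(a^+)\le f^+$, so on almost every line $(a^\xi)^+$ has no upward jump. At a contact time, Lemma 2.1 gives $a^\xi(t-)\le0\le a^\xi(t+)$. Hence $a^\xi(t+)=0$. The same holds for $b$. □

The restriction $\gamma\le1$ is already needed for a point mass on a half-line. If $f=0$, $u^{n-1}=0$ and $p^{n-1}=-V<0$, then (2) gives $u^n=0$ and $p^n=(\gamma-1)V$. For $\gamma>1$ this is a rebound.

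**Proposition 2.5.** *For $f\in L^2(Q)$ and admissible data, system (1) has a unique solution $(u_\beta,p_\beta)\in H^1(0,T;\mathcal H)^2$. Every sequence $\beta_k\downarrow0$ has a subsequence along which $u_{\beta_k}$ converges uniformly to an inelastic solution of $(\mathcal P)$.*

*Proof.* In the variables $u$ and $y=u-\beta p$, the second equation is $y'=(u-y)/\beta$. Monotonicity of $\partial\phi$ and Gronwall's lemma give uniqueness.

Fix $\beta$ and let $h\to0$. By (9), the affine interpolants of $(u^n,p^n)$ are bounded in $H^1(0,T;\mathcal H)^2$, and those of $(u^n)$ are relatively compact in $C(\overline Q)$. The strong-weak closedness of $\partial\phi$ in $L^2(Q)$ lets us pass to the limit in (6). This proves existence, and uniform convergence of the scheme to $u_\beta$.

Now choose $h_k\le\beta_k$ with $\sup|u_k-u_{\beta_k}|\le1/k$ and apply Theorem 2.4. □

## 3. Uniqueness

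An inelastic solution can be restarted at any $t_0\in(0,T)$. Its new velocity is the half sum of the right limits of $a$ and $b$. This vanishes a.e. on the contact set and equals the incoming velocity elsewhere. The new data are therefore admissible and determined by the past, and any inelastic solution issued from them continues the old one.

When $f\le0$, the contact set has the following lattice property.

**Lemma 3.1.** *Let $u$ be inelastic, and let $f\le0$ on a characteristic rectangle contained in $[0,T)\times\Omega$. If $u$ vanishes at the two side corners, it vanishes at the top corner.*

*Proof.* Let the rectangle be $\xi_1\le\xi\le\xi_2$, $\eta_1\le\eta\le\eta_2$. For a.e. $\eta\in(\eta_1,\eta_2)$, the function $u[\cdot,\eta]$ is absolutely continuous, with derivative given by $a^\xi/2$. Fix such an $\eta$, and let

$$K=\{\xi\in[\xi_1,\xi_2]:\ u[\xi,\sigma]=0\text{ for some }\sigma\text{ with }\eta_1\le\sigma\le\eta\}.$$

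This set is closed and contains $\xi_2$. For a.e. $\xi\in K$, Definition 1.1 and (5) show that $a[\xi,\eta]$ is the integral of $f^\xi$ since the last contact. So $u_\xi[\xi,\eta]\le0$ a.e. on $K$.

Let $(\xi',\xi'')$ be a component of $(\xi_1,\xi_2)\setminus K$. Then $u[\xi'',\sigma]=0$ for some $\sigma$ between $\eta_1$ and $\eta$. The rectangle with bottom $[\xi',\sigma]$ and top $[\xi'',\eta]$ carries no reaction, so (3) gives

$$u[\xi'',\eta]-u[\xi',\eta]\le u[\xi'',\sigma]-u[\xi',\sigma]\le0.$$

Adding these contributions yields $u[\xi_2,\eta]\le u[\xi_1,\eta]$. Let $\eta\uparrow\eta_2$. □

For a closed interval $I\subset\overline\Omega$, let $z_I$ be the apex of the characteristic triangle with base $I$. We write $w^-=\max(-w,0)$.

**Proposition 3.2.** *Let $u$ be inelastic, $|I|<2T$, and $f\le0$ on $\Delta(z_I)$. Then*

$$u(z_I)=w(z_I)+\sup\sum_iw^-(z_{I_i}),\tag{14}$$

*where the supremum is over all finite families of disjoint closed intervals $I_i\subset I$.*

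*Proof.* By (4) and $u\ge0$, we have $M\ge w^-$. Disjoint intervals have disjoint triangles, so

$$M(z_I)\ge\sum_iM(z_{I_i})\ge\sum_iw^-(z_{I_i}).$$

Conversely, call a nondegenerate closed interval $J\subset I$ a contact interval if $u(z_J)=0$. By continuity, each lies in a maximal one. By Lemma 3.1, the union of two intersecting contact intervals is a contact interval. The maximal ones $J_i$ are therefore disjoint and at most countable. Their triangles contain all contact points of $\Delta(z_I)\cap Q$. Hence

$$M(z_I)=\sum_iM(z_{J_i})=\sum_iw^-(z_{J_i}).\qquad□$$

The first half of the proof uses only $u\ge0$ and $\mu\ge0$. In such a triangle, the inelastic solution is thus the *least* nonnegative supersolution with the given data, as in the elliptic obstacle problem. The supremum in (14) is an instance of the Dilworth truncation of combinatorics [14]. It replaces the single running maximum that appears in the elastic formula of [7].

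**Proposition 3.3.** *Let $|I|<2T$ and $f\ge0$ on $\Delta(z_I)$. All inelastic solutions with the same data coincide on $\Delta(z_I)$.*

*Proof.* We work in this triangle. Put $a_w=w_t+w_x$ and

$$Z=\{z\in Q:\ w(z)=0,\ w\ge0\text{ on }\Delta(z)\}.$$

On almost every line, $a^\xi(t+)=a_w^\xi(t)+\mu^\xi((0,t])$, and $a_w^\xi$ is continuous and nondecreasing. Since $a^\xi(t+)$ vanishes at contact times, $\mu^\xi((s,s'])=0$ for any two such times $s<s'$. If the line has a first positive contact time $t_1$, it follows that $\mu^\xi=-a_w^\xi(t_1)\delta_{t_1}$. Otherwise $\mu^\xi=0$.

A first contact point $z$ belongs to $Z$. Indeed, if $M(z)>0$, there is a contact point $z'$ inside $\Delta(z)$. By (3), $u$ then vanishes at the side corners of the rectangle from $z'$ to $z$. One of them precedes $z$ on its line, which is impossible. So $M(z)=0$, and $w=u$ on $\Delta(z)$.

Conversely, every $z\in Z$ is a contact point. An atom of $\mu^\xi$ inside $\Delta(z)$ would sit at a zero of $w$, which is a local minimum. For a.e. $\xi$, Lemma 2.1 gives $a_w^\xi=0$ there, so the atom has no mass. Thus $M(z)=0$ and $u(z)=0$.

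Let $\tau$ be the infimum of the times at which the line meets $Z$. We claim that $\mu^\xi=-a^\xi_w(\tau)\delta_\tau$ if $0<\tau<\infty$, and $\mu^\xi=0$ otherwise. If $t_1$ exists, then $t_1=\tau$. If it does not, then $\mu^\xi=0$, and $a_w^\xi=a^\xi$ vanishes at all contact times, including those of $Z$. This proves the claim. So $w$ determines $\mu$, and hence $u$. □

At an inflection point the situation can be different. In the construction below, many simultaneous impacts lift the string enough to make it miss the next group of impacts. One solution then hits the even groups and another the odd ones. Interlaced impacts accumulating at the initial time also occur in the finite-dimensional examples of [6], where an oscillating force produces them. Here there is no force.

**Lemma 3.4.** *Let $g=0$ and $\psi\in C^4(\overline\Omega)$. Suppose that $\psi''=0$, $\psi'''\ne0$ and $\psi''''<0$ at some point of $\Omega$. There are admissible data in $W^{1,\infty}\times L^\infty$ with two inelastic solutions that differ at arbitrarily small times.*

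*Proof.* Translate and reflect $x$, and subtract an affine function from $\psi$. We may then assume that, for some $A,B,\rho>0$ with $[-\rho,\rho]\subset\Omega$,

$$\psi(x)\le Ax^3-Bx^4,\qquad|\psi'(x)|\le4Ax^2\le\tfrac12\qquad(|x|\le\rho),$$

and that $\psi\ge0$ and $\psi''(x)\ge Ax$ on $[0,\rho]$. Below, $\varepsilon>0$ is small and $C$ is independent of $\varepsilon$.

*Scales.* Put $\alpha_1=\varepsilon$, $\alpha_{n+1}=\varepsilon\alpha_n^2$, and

$$t_{2n-1}=\alpha_n+\alpha_{n+1},\qquad t_{2n}=\alpha_n,\qquad\sigma_{2n-1}=\sigma_{2n}=\alpha_{n+2},$$

$$c_{2n-1}=\tfrac A8(\alpha_n^3+\alpha_{n+1}^3),\qquad c_{2n}=\tfrac A8\alpha_n^3.$$

We allow the index $\infty$, for which these quantities are zero. If $j\ne k$ and $\theta=(t_j-t_k)/2$, then

$$\max(\sigma_j,\sigma_k)\le C\varepsilon\theta^2,\qquad|c_j-c_k-A\theta^3|\le C\varepsilon\theta^4.\tag{15}$$

Indeed, for $\{j,k\}=\{2n-1,2n\}$ we have $\sigma_j=4\varepsilon\theta^2$ and $c_j-c_k=A\theta^3$. Otherwise, if the smaller index is $2n-1$ or $2n$, then $|\theta|=\alpha_n/2+O(\varepsilon\alpha_n^2)$ and $|c_j-c_k|=A\alpha_n^3/8+O(\alpha_{n+1}^3)$.

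Next put

$$d_j=2^{-\lceil K(3/2)^j\rceil}\quad(j\ge0),\qquad N_j=8d_{j-1}/d_j\quad(j\ge1).$$

Then $d_jN_j^2\le128\cdot2^{-K(3/2)^j/3}$, whereas $\sigma_j\ge\varepsilon^{6\cdot2^{j/2}}$. Since $3/2>\sqrt2$, we can take $K$ so large that, for all $j\ge1$,

$$d_jN_j^2\le\varepsilon\sigma_j^3,\qquad d_{j-1}\ge100\,d_j.\tag{16}$$

The $j$-th *group* consists of the $N_j$ points $z_{j,i}=(t_j,x_{j,i})$, where $x_{j,i}=\sigma_j(1+i/N_j)$ and $1\le i\le N_j$.

*The free motion.* Let $X=\{0\}\cup\{t_j+x_{j,i}\}$ and $Y=\{0\}\cup\{t_j-x_{j,i}\}$. Define $F$ on $X$ and $G$ on $Y$ by $F(0)=G(0)=0$ and

$$F(t_j+x_{j,i})=\tfrac12\psi(x_{j,i})+c_j-d_j,\qquad G(t_j-x_{j,i})=\tfrac12\psi(x_{j,i})-c_j.$$

Both functions are $\frac12$-Lipschitz. Within a group this follows from the bound on $\psi'$. Between groups the values differ by $O(|\theta|^3)$, while the arguments differ by at least $|\theta|$. Extend $F$ by $F(\xi)=\min_{\xi'\in X}(F(\xi')+|\xi-\xi'|)$, and extend $G$ likewise. For $|x|\le\rho$, set

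$$w=F(\xi)+G(\eta)-\psi(x).$$

Then $w_{tt}-w_{xx}=\psi''$ and $w(z_{j,i})=-d_j$.

At all other points $[\xi,\eta]$ with $\xi\in X$ and $\eta\in Y$, we have $w\ge0$. At the origin, $w=0$. If $\xi$ and $\eta$ come from different points of group $j$, convexity and (16) give $w\ge A\sigma_j^3/(8N_j^2)-d_j>0$. If they come from indices $j\ne k$, then $x=\theta+O(\varepsilon\theta^2)$, and (15), (16) give $w\ge(B-C\varepsilon)\theta^4>0$.

Let $|\cdot|_1$ be the $\ell^1$ norm in the coordinates $\xi,\eta$. The definition of the extensions yields

$$w(z)\ge\min_{z'\in X\times Y}\big(w(z')+\tfrac34|z-z'|_1\big).\tag{17}$$

Let $B_{j,i}$ be the box where $\xi$ and $\eta$ differ by at most $2d_j$ from the coordinates $\xi_*,\eta_*$ of $z_{j,i}$. By (17), $w\ge0$ outside the boxes, and $w(0,x)>0$ for $0<|x|\le\rho$.

By (15) and (16), the boxes lie in $\{x>0\}$, and their projections on each characteristic axis are disjoint. Boxes of one group are causally unrelated. For $k>j$, those of group $k$ lie in the past of every point of a box of group $j$. The other points of $X$ and $Y$ are at least $8d_j$ away from $\xi_*$ and $\eta_*$, so on $B_{j,i}$

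$$w=-d_j+|\xi-\xi_*|+|\eta-\eta_*|-\psi(x)+\psi(x_{j,i}).$$

In particular, $w_\xi$ and $w_\eta$ have the signs of $\xi-\xi_*$ and $\eta-\eta_*$, and their moduli lie in $[\frac34,\frac54]$.

*One impact.* Suppose that earlier reactions contribute a constant $m\in[0,d_j/2]$ to $M$ on $B_{j,i}$. The set

$$\Gamma=B_{j,i}\cap\{w=-m,\ \xi\le\xi_*,\ \eta\le\eta_*\}$$

is a spacelike $C^1$ arc joining the lines $\xi=\xi_*$ and $\eta=\eta_*$. Place on it the measure $2|w_\xi\,d\xi|=2|w_\eta\,d\eta|$, which makes both $a$ and $b$ jump to zero. Half its mass, denoted by $\kappa_{j,i}(m)$, is continuous in $m$. The bounds on $w_\xi$ give

$$\tfrac12(d_j-m)\le\kappa_{j,i}(m)\le2(d_j-m).$$

The resulting function $u=w+M$ vanishes on $\Gamma$, and it is nonnegative in the box. In the quadrant $\xi\le\xi_*$, $\eta\le\eta_*$, it equals $w+m\ge0$ before $\Gamma$, and after $\Gamma$ we have $u_\xi\ge0$ because $f=\psi''\ge0$. The rest of the box is covered because $u$ increases in $\xi$ for $\xi>\xi_*$ and in $\eta$ for $\eta>\eta_*$.

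*Two solutions.* Fix a parity, and place impacts only in the groups $j\ge2$ of that parity. The contributions $m_j$ arriving at these groups must satisfy

$$m_{j-2}=m_j+\sum_i\kappa_{j,i}(m_j).\tag{18}$$

If $0\le m_j\le d_j/2$, then (18) gives

$$2d_{j-1}\le m_{j-2}\le17d_{j-1}\le d_{j-2}/2.\tag{19}$$

Start from $m_J=0$ and let $J\to\infty$. A diagonal argument yields a solution of (18) with $0\le m_j\le d_j/2$ for all $j$ of the chosen parity. As $m_j\to0$, each $m_j$ is half the mass of all earlier impacts.

Let $\mu$ be the sum of these measures, and $u=w+M$. Then $u\ge0$, and $u=0$ on the arcs carrying $\mu$. By (19), $u>0$ on the boxes of the other parity. Each characteristic meets at most one arc, so $u$ is Lipschitz. The only jumps of $a^\xi$ and $b^\eta$ are jumps to zero, so Lemma 2.1 gives the inelastic law at every contact. Since $M$ is Lipschitz and supported in $|x|\le t$, the initial data of $u$ are those of $w$.

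Extend these data to $\Omega$, with $u^0$ Lipschitz and positive away from $0$, and $p^0$ bounded. For a short time, the free motion with fixed ends equals $w$ in the triangle over $[-\rho,\rho]$ and is positive outside it. Adding $M$ gives an inelastic solution for a short time, and Theorem 2.4 continues it to time $T$. The two parities give solutions with the same data that differ in every box of large index. □

These results combine into the uniqueness theorem. The hypothesis on $\psi$ in (ii) defines an open dense subset of $C^4(\overline\Omega)$.

**Theorem 3.5.**

(*i*) *If $f\le0$ a.e. in $Q$, or $f\ge0$ a.e. in $Q$, then $(\mathcal P)$ has exactly one inelastic solution for all admissible data.*

(*ii*) *Let $g=0$ and $\psi\in C^4(\overline\Omega)$, with $\psi'''\psi''''\ne0$ at every zero of $\psi''$. The inelastic solution is unique for all admissible data if and only if $\psi''''>0$ at every zero of $\psi''$ in $\Omega$.*

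*Proof.* Existence follows from Theorem 2.4, and necessity in (ii) from Lemma 3.4.

Consider two inelastic solutions with the same data. By restarting at the last time up to which they agree, it suffices to prove agreement for a short time. Near the ends there is no contact, so they agree there by finite propagation speed. By Propositions 3.2 and 3.3, they also agree in every triangle in which $f$ has one sign. This proves (i).

In case (ii), it remains to treat the forward cones issued from the finitely many inflection points. Move such a point to $x=0$, with $\psi'''(0)>0$. The two solutions agree on the edges of the cone. For $z=[\xi,\eta]$ in the cone, let $R_z$ be the rectangle from the origin to $z$. By (3),

$$u(z)=\tilde w(z)+\tfrac12\mu(R_z),\qquad\tilde w(z)=u[\xi,0]+u[0,\eta]-u^0(0)+\tfrac12\int_{R_z}f,$$

and $\tilde w$ is the same for both solutions. If $u^0(0)>0$, there is no contact nearby and we are done. Assume $u^0(0)=0$.

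For small $s>0$ we have $\psi''(-s)<0<\psi''(s)$. Since $\psi''''(0)>0$, we also have $\psi''(s)+\psi''(-s)>0$. Thus, for small $\xi\ge\eta>0$,

$$\frac12\int_{R_z}f=\int_0^{\xi/2}\!\!\int_0^{\eta/2}\psi''(s-s')\,ds'\,ds\ge\int_0^{\eta/2}\Big(\frac\eta2-s\Big)\big(\psi''(s)+\psi''(-s)\big)ds>0.$$

Hence $u(z)>0$. Near the origin, all contact in the open cone therefore occurs in $\{x<0\}$, where $f\le0$.

The compact set $K_z=R_z\cap\{u=0,\ x\le0\}$ contains the origin and carries the restriction of $\mu$ to $R_z$. By Lemma 3.1 it is stable under coordinatewise maxima in $\xi,\eta$. So it has a greatest element $z^*$, and

$$\tfrac12\mu(R_z)=\tfrac12\mu(R_{z^*})=-\tilde w(z^*).$$

On the other hand, $\frac12\mu(R_z)\ge\frac12\mu(R_{z'})\ge-\tilde w(z')$ for every $z'\in R_z$. Consequently,

$$u(z)=\tilde w(z)-\min_{R_z}\tilde w,$$

and the two solutions coincide near the origin. □

Theorem 2.4 and Proposition 2.5 now give:

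**Corollary 3.6.** *In the uniqueness cases of Theorem 3.5, the whole family generated by (2) converges uniformly to the inelastic solution as $\beta\to0$ with $h\le\beta$. So do the trajectories of (1).*

For example, take $g=0$ and a short interval around the origin. The inelastic motion above $x^3+x^4$ is unique for all admissible data, and the proximal method converges to it. Above $x^3-x^4$, uniqueness fails.

**Conclusion.** Vanishing Hessian damping selects perfectly inelastic impact for a string, both in continuous time and in the proximal discretization with $\gamma\le1$. This law determines the motion when $g+\psi''$ has one sign. For an unforced string above a generic $C^4$ obstacle, it determines the motion for all data exactly when the fourth derivative is positive at the inflection points.

We have not treated degenerate inflection points. We also do not know whether the scheme has a single limit for the data of Lemma 3.4. The proofs rely on Riemann invariants, and they do not identify the impact law selected for membranes.
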